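# FQMR WITH RANDOM INNER ERRORS: SHARP SUBLINEAR CONVERGENCE RATES IN THE SYMMETRIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching lower and upper bounds are given for the residual of the flexible QMR method (FQMR) in exact arithmetic. The preconditioned matrices are assumed symmetric, and each inner solve leaves a residual of fixed relative norm $\eta\in(0,1)$ in an independent, uniformly random direction. If the inner solves are with the coefficient matrix itself, of order $n\ge4$, then almost surely the envelope of the residual norms at step $m$ is $m^{-(n-2)/(4(n-3))+o(1)}$, however small $\eta$ is. For other reference preconditioners and a random initial residual, the limit of large dimension is solved exactly, provided that the exactly preconditioned matrices are symmetric positive definite, uniformly bounded, and have a limiting eigenvalue distribution supported away from zero. In this limit the residual norm is of order $m^{-1/4}$, and no approximation from the FQMR search space has a residual of smaller order. For small $\eta$ the slow phase takes place at the level $\exp(-(c+o(1))/\eta^2)$, with an explicit constant $c$.

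**Key words.** flexible preconditioning, inner-outer iterations, Lanczos process, lower bounds, orthogonal polynomials

**AMS subject classifications.** 65F10, 42C05, 60G42

## 1. Introduction

The flexible quasi-minimal residual method (FQMR) of Szyld and Vogel [18] solves a nonsingular $n\times n$ system

$$Ax=b \tag{1}$$

using three-term recurrences and a right preconditioner $M_i$ that may change at every step. Typically $z_i=M_i^{-1}v_i$ is an approximate solution of $Mz=v_i$, where $M$ is a reference preconditioner and $v_i$ is the current unit Lanczos vector. If the inner solve stops at the relative residual $\eta$, then

$$Mz_i=v_i+\eta g_i,\qquad \|g_i\|=1,\qquad 0<\eta<1. \tag{2}$$

The experiments in [18] correspond to $M=A$.

The main bound in [18, Theorem 3.3] compares the FQMR residual $r_m$ with that of flexible GMRES (FGMRES) [14]. If $V_{m+1}=[v_1,\dots,v_{m+1}]$ has full rank, then

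$$\|r_m\|\le\kappa_2(V_{m+1})\,\big(\|r_m^{FG}\|+\Delta_m\big). \tag{3}$$

Here $\Delta_m$ is a sum involving the inner errors and certain unspecified vectors. Theorem 4.2 of [18] is a similar bound in terms of the QMR residual $r_m^Q$. The sharpness of (3) is left open there.

Much more is now known about FGMRES. Güttel and Nyman proved that it converges geometrically if $M=A$ and $\eta\le1/2$ [7], and also if the field of values of $AM^{-1}$ excludes the origin and $\eta$ is small [8]. Flexible conjugate gradients also converge geometrically for small fixed tolerances [5], [11], and the worst case found in [10] is the geometric rate of steepest descent. For other work on flexible methods, see [2], [16], and [15], where stagnation of a pipelined method with a noisy preconditioner is observed experimentally. It is natural to ask whether (3) can be improved to a geometric bound, at least for errors that are not chosen by an adversary.

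In this paper we show that it cannot, and we find the true rate for random errors. We work in exact real arithmetic, with the 2-norm, and in a setting favorable to FQMR: the matrix $B=AM^{-1}$ is symmetric positive definite, each $AM_i^{-1}$ is symmetric, and the shadow vector is $r_0$. Serious breakdown is then impossible. When $M=A$, this places no restriction on the nonsingular matrix $A$.

Our approach follows the view, due to Greenbaum [6] and built on the work of Paige [12], that a perturbed Lanczos process is an exact one for a different measure; see also Knizhnerman [9]. Those works give error estimates that grow with the number of steps. We identify the measure exactly for errors satisfying an orthogonality condition. Random errors satisfy this condition in the limit $n\to\infty$ with $m$ fixed, a limit studied for unperturbed methods in [13].

In the next section we review the recurrence and derive some identities. In section 3 we find the measure, which has Gaussian tails and positive density at the origin. In section 4 we deduce the rate $m^{-1/4}$ under the orthogonality condition. The lower bound holds for every approximation in the search space, although $V_{m+1}$ has full rank and condition number $O(m)$. Finally, in section 5 we take $M=A$ and find the almost sure exponent for random errors in each fixed dimension $n\ge4$.

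## 2. The FQMR recurrence

We scale (1) so that $r_0=b-Ax_0$ has norm one. Under our assumptions the left and right Lanczos vectors coincide, and [18, Algorithm 2.1] takes the following form.

**Algorithm 2.1 (FQMR, symmetric case).** Set $v_1=r_0$, $v_0=0$, and $\gamma_0=0$. For $i=1,2,\dots$, obtain $z_i$ as in (2) and set

$$\alpha_i=\langle Az_i,v_i\rangle,\qquad \gamma_iv_{i+1}=Az_i-\alpha_iv_i-\gamma_{i-1}v_{i-1}, \tag{4}$$

with $\gamma_i>0$ and $\|v_{i+1}\|=1$. Set $x_i=x_0+Z_iy_i$, where $Z_i=[z_1,\dots,z_i]$ and $y_i$ minimizes $\|e_1-T_{i+1,i}\,y\|$.

Here $T_{i+1,i}$ is tridiagonal, with diagonal entries $\alpha_j$ and off-diagonal entries $\gamma_j$. We have $\langle v_i,v_{i+1}\rangle=0$ [18, Theorem 2.2], and

$$Az_i=Bv_i+f_i,\qquad f_i=\eta Bg_i.$$

Every sequence of unit vectors $g_i$ is compatible with the symmetry assumption, since a multiple of a reflection maps $v_i$ to the nonzero vector $Az_i$.

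Besides $r_m=b-Ax_m$, we consider the quasi-residual norm and the smallest residual norm over the search space,

$$\tau_m=\min_y\|e_1-T_{m+1,m}\,y\|,\qquad d_m=\min_y\|r_0-AZ_my\|.$$

Suppose that $N$ steps have been completed. Define $p_{-1}=0$, $p_0=1$, and

$$\gamma_ip_i(t)=(t-\alpha_i)p_{i-1}(t)-\gamma_{i-1}p_{i-2}(t). \tag{5}$$

The polynomials $p_0,\dots,p_N$ are orthonormal for a probability measure $\rho^{(N)}$. One may take the spectral measure at $e_1$ of any symmetric tridiagonal matrix of order $N+1$ whose first $N$ columns form $T_{N+1,N}$. Let $\mathcal V$ be the linear map with $\mathcal Vp_j=v_{j+1}$. Then $Az_i=\mathcal V(tp_{i-1})$.

For $m\le N$, the residuals $r_0-AZ_my$ are therefore exactly the vectors $\mathcal VR$ with $R$ in

$$\Pi_m=\{R:\ \deg R\le m,\ R(0)=1\},$$

and the coefficient vector of $R$ in the basis $p_j$ is $e_1-T_{m+1,m}\,y$. Put $q_j=p_j(0)$ and $K_m=\sum_{j=0}^mq_j^2$. The Cauchy–Schwarz inequality gives

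$$\tau_m^2=\min_{R\in\Pi_m}\int R^2\,d\rho^{(N)}=\frac1{K_m},\qquad K_mr_m=\sum_{j=0}^mq_jv_{j+1}, \tag{6}$$

and hence

$$d_m\le\|r_m\|\le\sqrt{m+1}\,\tau_m. \tag{7}$$

The next lemma is a form of the known expansion of a perturbed recurrence in associated polynomials; cf. [20]. Square brackets denote divided differences.

**Lemma 2.2.** *If $\deg P\le N$, then*

$$\mathcal VP=P(B)v_1+\sum_{i=1}^NP_i(B)f_i,\qquad P_i(\lambda)=\int P[\lambda,t]\,p_{i-1}(t)\,d\rho^{(N)}(t). \tag{8}$$

*Proof.* For $\deg Q<N$ we have

$$\mathcal V(tQ)=B\,\mathcal VQ+\sum_{i=1}^N\Big(\int Qp_{i-1}\,d\rho^{(N)}\Big)f_i,$$

as one checks on $Q=p_{j-1}$. The right-hand side of (8) obeys the same rule, because $(tQ)[\lambda,t]=\lambda Q[\lambda,t]+Q(t)$. Both sides equal $v_1$ when $P=1$. ∎

We also need two quantities that vanish when the inner solves are exact. Put

$$u_m=\sum_{i=1}^mq_{i-1}Az_i,\qquad h_m=\gamma_m^2-\gamma_m\langle Bv_m,v_{m+1}\rangle,\qquad E_m=\langle u_m,B^{-1}u_m\rangle+\gamma_mq_{m-1}q_m,$$

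with $u_0=0$ and $h_0=E_0=0$.

**Lemma 2.3.** *Let $y^\perp$ denote the component of $y$ orthogonal to $v_m$. For $1\le m\le N$,*

$$u_m=\gamma_m(q_{m-1}v_{m+1}-q_mv_m), \tag{9}$$

$$h_m-h_{m-1}=\langle(Bv_m)^\perp-2\gamma_{m-1}v_{m-1},f_m\rangle+\|f_m^\perp\|^2, \tag{10}$$

$$E_m-E_{m-1}=\eta q_{m-1}\langle2u_{m-1}+q_{m-1}Bv_m,g_m\rangle+\eta^2q_{m-1}^2\langle Bg_m,g_m\rangle, \tag{11}$$

$$|E_m-\langle u_m,B^{-1}u_m\rangle|\le\|u_m\|^2/(2\gamma_m). \tag{12}$$

*Proof.* Identity (9) follows by induction from (4) and from (5) at $t=0$. It gives $\|u_m\|^2=\gamma_m^2(q_{m-1}^2+q_m^2)$, and thus (12).

Since $\gamma_mv_{m+1}=(Bv_m)^\perp-\gamma_{m-1}v_{m-1}+f_m^\perp$, we have

$$h_m=\big\langle(Bv_m)^\perp-\gamma_{m-1}v_{m-1}+f_m^\perp,\ -\gamma_{m-1}v_{m-1}+f_m^\perp\big\rangle.$$

Expanding and using the symmetry of $B$ gives (10).

Finally, $u_m=u_{m-1}+q_{m-1}B(v_m+\eta g_m)$, and $\langle u_{m-1},v_m\rangle=\gamma_{m-1}q_{m-2}$ by (9). The increment of $\langle u_m,B^{-1}u_m\rangle$ is therefore the right-hand side of (11) plus $2\gamma_{m-1}q_{m-2}q_{m-1}+\alpha_mq_{m-1}^2$. By (5), the increment of $\gamma_mq_{m-1}q_m$ cancels these two terms. ∎

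We note for later use that, by (6) and the definition of $u_{m+1}$,

$$K_mr_m=B^{-1}u_{m+1}-\eta\sum_{i=1}^{m+1}q_{i-1}g_i. \tag{13}$$

## 3. FQMR and orthogonal polynomials

Let $\sigma$ be a probability measure with compact support in $(0,\infty)$. Let $\ell\le L$ be the extreme points of its support, and put

$$\sigma_k=\int\lambda^k\,d\sigma,\qquad \varepsilon=\eta\sqrt{\sigma_2}.$$

Write $g_0=r_0$. We say that the errors are *$\sigma$-orthogonal* up to step $N$ if

$$\langle B^kg_i,g_j\rangle=\delta_{ij}\sigma_k\qquad(0\le i,j\le N,\ k\ge0). \tag{14}$$

For $M=A$ and $\sigma=\delta_1$, this only says that $g_0,\dots,g_N$ are orthonormal. It can then be arranged for every $A$ and $r_0$, with $N=n-1$.

For general $\sigma$, take $M=I$, let $A$ be multiplication by $\lambda$ on a direct sum of $N+1$ copies of $L^2(\sigma)$, and let $g_i$ be the function 1 in copy $i$. If $\sigma$ consists of $k$ atoms, then $A$ is a diagonal matrix of order $k(N+1)$. With infinitely many copies, (14) holds for all $N$. We call the resulting run of Algorithm 2.1 the *$\sigma$-process*.

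**Proposition 3.1.** *Under (14), the algorithm completes $N$ steps and $V_{N+1}$ has full rank. For $m\le N$, the numbers $\alpha_m,\gamma_m,\tau_m,d_m,\|r_m\|$ are those of the $\sigma$-process.*

*Suppose instead that $B=B_n$ are symmetric positive definite matrices of order $n$, with bounded norms and with eigenvalue distributions converging weakly to $\sigma$. Let $g_0,g_1,\dots$ be independent and uniform on the unit sphere. Then, for each fixed $m$, these five numbers converge in probability to those of the $\sigma$-process as $n\to\infty$.*

*Proof.* By induction, $v_1,\dots,v_i$ and $Bv_i$ lie in $\operatorname{span}\{B^kg_j:j<i,\ k\ge0\}$. Under (14), both $g_i$ and $f_i$ are orthogonal to this space, and $\|f_i\|=\varepsilon$. Thus $\gamma_i\ge\varepsilon$, and $V_{m+1}$ and $AZ_m=V_{m+1}T_{m+1,m}$ have full rank. The five numbers are functions of finitely many of the products $\langle B^kg_i,g_j\rangle$, and by what was just shown they are continuous at the values (14).

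In the random case, $\langle B^kg_i,g_j\rangle$ has mean $\delta_{ij}\operatorname{tr}(B^k)/n$ and variance at most $2\|B\|^{2k}/n$. It therefore converges in probability to $\delta_{ij}\sigma_k$. ∎

We next construct the measure that governs the $\sigma$-process. For real $t\notin[\ell,L]$ let

$$H(t)=\int\frac{\lambda^2\,d\sigma(\lambda)}{|\lambda-t|},\qquad J(t)=\int_t^\ell\frac{ds}{H(s)}\ \ (t<\ell),\qquad J(t)=\int_L^t\frac{ds}{H(s)}\ \ (t>L).$$

The function $H$ increases as $t$ approaches $[\ell,L]$. If $D$ is the distance from $t$ to this interval, then

$$\frac{D^2}{2\sigma_2}\le J(t)\le\frac{D^2+2(L-\ell)D}{2\sigma_2}. \tag{15}$$

The flow in the following proof is of the kind that generates monotone convolution semigroups; see [4].

**Lemma 3.2.** *There is a probability measure $\rho$ such that*

$$\int\varphi\,d\rho=\int\varphi\,d\sigma+\eta^2\iint\lambda^2\,\varphi[\lambda,t,t]\,d\sigma(\lambda)\,d\rho(t) \tag{16}$$

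*for all polynomials $\varphi$. On $t>L$ and on $t<\ell$, respectively, it has the density*

$$w(t)=C_\pm\,e^{-J(t)/\eta^2},\qquad C_\pm>0. \tag{17}$$

*Moreover, if $\theta>0$ and $\eta^2\theta H(\ell-2/\theta)\ge1$, then*

$$\int e^{-\theta\lambda}\,d\sigma(\lambda)\le\int_{-\infty}^\ell e^{-\theta t}w(t)\,dt. \tag{18}$$

*Proof.* Step 1. For $\operatorname{Im}z>0$ put

$$S_\sigma(z)=\int\frac{d\sigma}{\lambda-z},\qquad G(z)=\eta^2\int\frac{\lambda^2\,d\sigma}{\lambda-z}.$$

Let $\Phi_s(z)$ solve $\partial_s\Phi_s=G(\Phi_s)$ with $\Phi_0(z)=z$. We have $\operatorname{Im}G>0$ and $|G(z)|\le\varepsilon^2/\operatorname{Im}z$. Hence $\Phi_s$ exists for all $s\ge0$, is holomorphic in $z$, and satisfies

$$\operatorname{Im}\Phi_s(z)\ge\operatorname{Im}z,\qquad|\Phi_s(z)-z|\le\varepsilon^2s/\operatorname{Im}z.$$

The holomorphic function

$$S(z)=\int_0^\infty e^{-s}S_\sigma(\Phi_s(z))\,ds$$

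maps the upper half-plane into itself. By dominated convergence, $-\mathrm iyS(\mathrm iy)\to1$ as $y\to\infty$. Nevanlinna's representation theorem then gives $S(z)=\int d\rho(t)/(t-z)$ for a probability measure $\rho$. The semigroup property of $\Phi$ gives

$$S(\Phi_s(z))=e^s\int_s^\infty e^{-\xi}S_\sigma(\Phi_\xi(z))\,d\xi,$$

and differentiation at $s=0$ yields

$$S=S_\sigma+GS'. \tag{19}$$

Step 2. In each of the half-planes $\operatorname{Re}z<\ell$ and $\operatorname{Re}z>L$, the functions $S_\sigma$ and $G$ are holomorphic and $G$ has no zero. The solution $S$ of the linear equation (19) therefore continues holomorphically across the real axis there. By Stieltjes inversion, $\rho$ has the density $w=\pi^{-1}\operatorname{Im}S$ outside $[\ell,L]$. The imaginary part of (19) is $w=Gw'$, where $G=\eta^2H$ on the left and $G=-\eta^2H$ on the right. This gives (17) with $C_\pm\ge0$.

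By (15), $\rho$ has finite exponential moments. Let $\mu_k=\int t^k\,d\rho$. Comparing the asymptotic expansions of the two sides of (19) along the imaginary axis, we find

$$\mu_k=\sigma_k+\eta^2\sum_{j=0}^{k-2}(j+1)\,\sigma_{k-j}\,\mu_j. \tag{20}$$

This is (16) for $\varphi=t^k$. For this $\varphi$ we have $|\varphi[\lambda,t,t]|\le\binom k2(L+|t|)^{k-2}$. We may thus sum the exponential series, and (16) also holds for $\varphi=e^{\pm\theta t}$.

Step 3. For $\varphi=e^{-\theta t}$ we have $\varphi[\lambda,t,t]=e^{-\theta t}\psi(\lambda-t)$, where

$$\psi(\xi)=\frac{e^{-\theta\xi}-1+\theta\xi}{\xi^2}=\theta^2\int_0^1(1-s)e^{-\theta\xi s}\,ds.$$

The function $\psi$ is positive and decreasing. Since $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$, it satisfies $\psi(\xi)\ge\theta^2/(2+\theta\xi)$ for $\xi\ge0$. Equation (16) reads

$$\int e^{-\theta\lambda}\,d\sigma=\int e^{-\theta t}\Big(1-\eta^2\int\lambda^2\psi(\lambda-t)\,d\sigma(\lambda)\Big)\,d\rho(t).$$

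The expression in parentheses is always at most 1. For $t\ge\ell$ it is at most $1-\eta^2\theta H(\ell-2/\theta)$. This proves (18). The condition on $\theta$ holds for all large $\theta$, so $C_->0$. The same argument with $e^{\theta t}$ and $H(L+2/\theta)$ gives $C_+>0$. ∎

We can now describe the $\sigma$-process completely.

**Theorem 3.3.** *In the $\sigma$-process, the $p_j$ are the orthonormal polynomials of $\rho$. For all polynomials $P,Q$,*

$$\langle\mathcal VP,\mathcal VQ\rangle=\int PQ\,d\sigma+\eta^2\iint\lambda^2P[\lambda,t]\,Q[\lambda,t]\,d\sigma(\lambda)\,d\rho(t). \tag{21}$$

*Furthermore, for fixed $\sigma$ and $\eta$,*

$$\ell\le\alpha_m\le L,\qquad|\gamma_m-\varepsilon\sqrt m|\le\frac{L-\ell}2,\qquad\kappa_2(V_{m+1})=O(m). \tag{22}$$

*Proof.* Fix $N$. By (8), (14), and Parseval's identity in the variable $t$, (21) holds for degrees at most $N$ with $\rho^{(N)}$ in place of $\rho$.

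Take $(P,Q)=(p_j,p_j)$ or $(p_{j-1},p_j)$ with $j\le N$. Normalization and local orthogonality of the Lanczos vectors give $\langle\mathcal VP,\mathcal VQ\rangle=\int PQ\,d\rho^{(N)}$. The product rule for divided differences gives

$$(PQ)[\lambda,t,t]=P[\lambda,t]\,Q[\lambda,t]+P(t)\,Q[\lambda,t,t]+Q(t)\,P[\lambda,t,t].$$

The last two terms integrate to zero against $\rho^{(N)}$, since the second divided differences in them have degree at most $j-2$ in $t$. Hence $\rho^{(N)}$ satisfies (16) for $\varphi=PQ$.

These products have degrees $0,1,\dots,2N$, so they span the polynomials of degree at most $2N$. The moments of $\rho^{(N)}$ up to order $2N$ therefore obey (20), which determines them recursively. They equal the moments of $\rho$. This proves the orthonormality and (21).

Since $f_m$ is orthogonal to $v_{m-1}$, $v_m$, and $Bv_m$, we have $\alpha_m=\langle Bv_m,v_m\rangle$, and (10) gives $h_m=m\varepsilon^2$. Thus $\gamma_m^2-m\varepsilon^2=\gamma_m\langle Bv_m,v_{m+1}\rangle$, and

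$$|\gamma_m-\varepsilon\sqrt m|\le|\langle Bv_m,v_{m+1}\rangle|\le(L-\ell)/2.$$

Finally, let $\deg P\le m$, and take norms in $L^2(\sigma\times\rho)$ in the identity $P(t)=P(\lambda)+(t-\lambda)P[\lambda,t]$. By (21),

$$\|P\|_{L^2(\rho)}\le\Big(1+\frac{\|T_{m+1,m}\|+L}{\eta\ell}\Big)\|\mathcal VP\|.$$

As $\|T_{m+1,m}\|=O(\sqrt m)$, the reciprocal of the smallest singular value of $V_{m+1}$ is $O(\sqrt m)$. The largest singular value is at most $\sqrt{m+1}$. ∎

We end this section with a comment on the symmetry assumption. Let $g_i'$ be a second family such that the union of the two families satisfies (14), and let $v_i'$ be its Lanczos vectors. Fix a real number $c$. Run the two-sided algorithm of [18] with shadow vector $v_1+cv_1'$, and let the transposed product at step $i$ return $B(w_i+\eta(g_i+cg_i'))$. Induction gives left Lanczos vectors $w_i=v_i+cv_i'$, with the same coefficients and iterates as before. The results of the next section therefore also hold for these runs, in which the errors in the two products form any prescribed acute angle.

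## 4. Bounds on residual norms

Throughout this section we consider the $\sigma$-process. By Theorem 3.3, we may use $\rho$ in (6). We first show that neither FQMR nor an exact minimization over its search space departs far from $\eta\tau_m$ for large $m$.

**Lemma 4.1.** *For $m\ge1$,*

$$d_m^2\ge\frac{\eta^2\tau_{m-1}^2}{1+\eta^2\tau_{m-1}^2}\ge\frac{\eta^2\tau_m^2}2, \tag{23}$$

*and the first inequality is an equality if $\sigma=\delta_1$. If $\gamma_{m+1}\ge L$, then*

$$\|r_m\|\le(1+\sqrt2\,L/\ell)\,\eta\tau_m. \tag{24}$$

*Proof.* Let $R\in\Pi_m$. For fixed $\lambda$, the polynomial $R[\lambda,\cdot]$ has degree at most $m-1$ and takes the value $(R(\lambda)-1)/\lambda$ at zero. By (21) and (6),

$$\|\mathcal VR\|^2\ge\int\Big(R(\lambda)^2+\eta^2\tau_{m-1}^2\,(R(\lambda)-1)^2\Big)\,d\sigma(\lambda).$$

Minimizing the integrand over the value $R(\lambda)$ gives the first inequality in (23). The second follows from $\tau_m\le\tau_{m-1}\le1$.

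For any number $c$ and any $Q$ of degree at most $m-1$ with $Q(0)=c-1$, the polynomial $c+(t-1)Q(t)$ belongs to $\Pi_m$. When $\sigma=\delta_1$, both minimizations above can therefore be attained together.

Next, $g_i$ is orthogonal to $u_{i-1}$ and $Bv_i$, so (11) gives

$$E_{m+1}=\eta^2\sigma_1K_m. \tag{25}$$

If $\gamma_{m+1}\ge L$, then (12) gives $\|u_{m+1}\|^2\le2LE_{m+1}\le2L^2\eta^2K_m$. The sum in (13) has norm $\sqrt{K_m}$, and (24) follows. ∎

We use two classical estimates [17, section 8.22]. The orthonormal polynomials for the weight $e^{-s}$ on $(0,\infty)$ are $O(j^{-1/4})$ at each fixed $s>0$, where $j$ is the degree. The orthonormal polynomials $\mathcal H_j$ for the standard normal distribution satisfy

$$\mathcal H_j(s)=\Big(\frac2{\pi j}\Big)^{1/4}e^{s^2/4}\Big(\cos\big(s\sqrt j-j\pi/2\big)+O(j^{-1/2})\Big), \tag{26}$$

uniformly on bounded intervals. Our first main result is the following.

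**Theorem 4.2.** *For every $\sigma$ as in section 3 and every $\eta\in(0,1)$, there are constants $c,C>0$ such that the $\sigma$-process satisfies*

$$c\,m^{-1/4}\le d_m\le\|r_m\|\le C\,m^{-1/4}\qquad(m\ge1).$$

*Proof.* By (22) and Lemma 4.1, it suffices to show that $\tau_m^2$ has exact order $m^{-1/2}$. In this proof constants may depend on $\sigma$ and $\eta$.

Step 1. Let $R\in\Pi_m$ and $a=(\ell+L)/2$. Write $R(a+s)=P(s^2)+sQ(s^2)$. For $|s|\ge L/2$, the point $a+s$ lies outside $[\ell,L]$, and (15) and (17) give $w(a+s)\ge ce^{-ks^2}$ for some $k>0$. With $\xi=s^2$,

$$\int R^2\,d\rho\ge c\int_{L^2/4}^\infty\big(P^2\xi^{-1/2}+Q^2\xi^{1/2}\big)e^{-k\xi}\,d\xi\ge c'\int_{L^2/4}^\infty(P^2+Q^2)e^{-2k\xi}\,d\xi.$$

The point $a^2$ is interior to this half-line. Expand $P$ and $Q$ in the orthonormal polynomials of the last weight. The first classical estimate and the Cauchy–Schwarz inequality give

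$$P(a^2)^2+Q(a^2)^2\le C\sqrt m\int R^2\,d\rho.$$

Since $1=R(0)=P(a^2)-aQ(a^2)$, we obtain $\tau_m^2\ge c\,m^{-1/2}$.

Step 2. Choose a centered normal density $w_1$, with variance $s^2$ so large that $w\le Cw_1$ outside $[\ell,L]$. Put

$$k_m(t)=\sum_{j=0}^m\mathcal H_j(t/s)\mathcal H_j(0).$$

Then $\int k_m^2w_1\,dt=k_m(0)\ge c\sqrt m$ by (26). The Christoffel–Darboux formula reads

$$t\,k_m(t)=s\sqrt{m+1}\,\big(\mathcal H_{m+1}(t/s)\mathcal H_m(0)-\mathcal H_m(t/s)\mathcal H_{m+1}(0)\big).$$

With (26), it shows that $|k_m|\le C$ on $[\ell,L]$. Taking $R=k_m/k_m(0)$ in (6) gives

$$\tau_m^2\le C/k_m(0)+C/k_m(0)^2=O(m^{-1/2}).\qquad∎$$

The exponent does not depend on the inner tolerance. The tolerance determines the level at which the slow phase takes place.

**Theorem 4.3.** *Fix $\sigma$. There is a constant $C_0$ with the following property. If $\eta\to0$, and $m=m(\eta)$ satisfies $m\ge C_0/\eta^2$ and $\eta^2\log m\to0$, then in the $\sigma$-process both $d_m$ and $\|r_m\|$ equal*

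$$\exp\Big(-\frac{J(0)+o(1)}{2\eta^2}\Big),\qquad J(0)=\int_0^\ell\Big(\int\frac{\lambda^2\,d\sigma(\lambda)}{\lambda-s}\Big)^{-1}ds.$$

*Proof.* By (7) and (23), it suffices to prove this for $\tau_m$. In this proof $c$ and $C$ do not depend on $\eta$.

Step 1. By (15), $J\le C\eta^2$ on the two intervals of length $\eta^2$ adjacent to $[\ell,L]$. Since $\rho$ has mass one, $C_\pm\le C\eta^{-2}$.

Fix $\delta>0$, and put $\delta'=\delta/H(\ell-\delta)$ and $\theta=1/(\eta^2H(\ell-\delta))$. For small $\eta$ we have $2/\theta\le\delta$, so (18) applies. Multiplying it by $e^{\theta\ell}$ gives

$$e^{-\delta'/\eta^2}\sigma([\ell,\ell+\delta])\le C_-\int_{-\infty}^\ell e^{\Psi(t)/\eta^2}dt,\qquad\Psi(t)=\int_t^\ell\Big(\frac1{H(\ell-\delta)}-\frac1{H(s)}\Big)ds.$$

By the monotonicity of $H$ we have $\Psi\le\delta'$. The first integral is thus at most $e^{\delta'/\eta^2}\int_{-\infty}^\ell e^{\Psi-\delta'}dt$, which is finite by (15). Hence $\liminf\eta^2\log C_-\ge-2\delta'$. Since $\delta'\to0$ with $\delta$, we conclude that $\eta^2\log C_-\to0$.

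Step 2. For small $\eta$, we have $w\ge c\,C_-e^{-J(0)/\eta^2}$ on $[-\eta^2,\eta^2]$. On this interval the square of the orthonormal Legendre polynomial of degree $j$ is at most $(2j+1)/(2\eta^2)$. Every $R\in\Pi_m$ therefore satisfies $\int_{-\eta^2}^{\eta^2}R^2\,dt\ge2\eta^2/(m+1)^2$. It follows that

$$\tau_m^2\ge\frac{c\,\eta^2C_-}{(m+1)^2}\,e^{-J(0)/\eta^2}.$$

By Step 1, this is the required lower bound.

Step 3. Now put $\theta=1/(\eta^2H(0))$. On $t<\ell$, the convex function $t/H(0)+J(t)$ has its minimum $J(0)$ at zero. In particular, $\ell/H(0)\ge J(0)$. Splitting the integral at $\ell$ and using (15), we get

$$\int e^{-\theta t}\,d\rho\le(CC_-+1)\,e^{-J(0)/\eta^2}.$$

Likewise, (15) and $C_\pm\le C\eta^{-2}$ give $\int e^{2\theta|t|}\,d\rho\le e^{C/\eta^2}$. The Taylor polynomial $R\in\Pi_m$ of $e^{-\theta t/2}$ at zero satisfies $|R(t)-e^{-\theta t/2}|\le2^{-m}e^{\theta|t|}$. Thus

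$$\tau_m^2\le C\eta^{-2}e^{-J(0)/\eta^2}+2\cdot4^{-m}e^{C/\eta^2}.$$

The second term is negligible if $C_0$ is large enough. ∎

We note that $J(0)\le\ell/\sigma_1$, the ratio of the lower end of the spectrum to the mean eigenvalue. In the case $M=A$, all constants can be computed.

**Corollary 4.4.** *If $\sigma=\delta_1$, then $\alpha_m=1$, $\gamma_m=\eta\sqrt m$, and*

$$d_m^{-2}=1+\eta^{-2}\sum_{j=0}^{m-1}\mathcal H_j(1/\eta)^2.$$

*For fixed $\eta$ and $m\to\infty$,*

$$d_m\sim\eta\,e^{-1/(4\eta^2)}\Big(\frac\pi{2m}\Big)^{1/4},\qquad\|r_m\|\sim\sqrt2\,d_m. \tag{27}$$

*Proof.* The coefficients are given by (22), so $p_j(t)=\mathcal H_j((t-1)/\eta)$. The formula for $d_m$ is the case of equality in (23). Summing the squares of (26) in consecutive pairs gives $K_m\sim(2m/\pi)^{1/2}e^{1/(2\eta^2)}$. This proves the first relation in (27), and also $K_md_m^2\to\eta^2$.

Write $r_m=\mathcal VR$ and $y=\sum_{i=1}^{m+1}q_{i-1}g_i$. By (8), $\langle r_m,y\rangle=\eta R[1,0]=\eta(R(1)-1)$. By (13), $u_{m+1}=K_mr_m+\eta y$, and so

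$$\|u_{m+1}\|^2/K_m=K_m\|r_m\|^2+2\eta^2(R(1)-1)+\eta^2.$$

The left-hand side tends to $\eta^2$ by (12) and (25). Also $|R(1)|\le\|r_m\|\to0$ by (21) and Theorem 4.2. Hence $K_m\|r_m\|^2\to2\eta^2$. ∎

We now return to the bound (3).

**Corollary 4.5.** *Consider the $\sigma$-process with $\varepsilon<\ell$. Run FGMRES on the same system with the same inner residuals, and run QMR with the exact preconditioner $M$. Then*

$$\max\big(\|r_m^{FG}\|,\|r_m^Q\|\big)\le\zeta^m,\qquad\zeta=\frac{L-\ell+2\varepsilon}{L+\ell}<1.$$

*Any numbers $\Delta_m$ for which (3), or its analogue with $r_m^Q$, holds must satisfy $\Delta_m\ge c\,m^{-5/4}$ for some $c>0$ and all large $m$. This remains true if $\|r_m\|$ is replaced by $d_m$.*

*Proof.* FGMRES does not break down, by the argument of Proposition 3.1. Its first $m$ steps are those of GMRES for

$$\widetilde B=B+[f_1,\dots,f_m]\,(V_m^{FG})^T,$$

where $V_m^{FG}$ is its orthonormal basis. The $f_i$ are orthogonal and have norm $\varepsilon$, so $\|I-2\widetilde B/(L+\ell)\|\le\zeta$. This gives the bound for FGMRES. For symmetric $B$, QMR coincides with GMRES, and the same bound applies. The remaining assertions follow from Theorem 4.2 and $\kappa_2(V_{m+1})=O(m)$. ∎

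As an illustration, take $\sigma=\delta_1$ and $\eta=0.2$. The FGMRES residual is below $10^{-7}$ after 11 steps. By (27), the best residual in the FQMR search space is asymptotically about $4.3\times10^{-4}\,m^{-1/4}$.

## 5. Random errors in fixed dimension

The results of section 4 apply to random errors only after the dimension has been sent to infinity. We now fix the dimension and let the number of steps grow.

Throughout this section $M=A$, so that $B=I$. We assume that $n\ge4$, that $r_0$ is any fixed unit vector, and that $g_1,g_2,\dots$ are independent and uniform on the unit sphere. Conditional means and variances at step $m$ are taken given $g_1,\dots,g_{m-1}$. Power laws of the kind obtained below are known for Jacobi matrices with independent random entries whose off-diagonal grows like $\sqrt m$ [1]. Here the off-diagonal entries are strongly dependent.

Put

$$a_m=\eta^2/\gamma_{m-1}^2,\qquad\Sigma_m=\sum_{i=2}^ma_i.$$

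We use the following strong law [19, Chapter 12]. Almost surely, a square-integrable martingale converges if the sum of its conditional variances is finite, and otherwise it is of smaller order than the partial sums of those variances.

We apply this to centered increments of size $O(a_i^{1/2})$, retaining only the steps with $\gamma_{i-1}\ge20$. Their sum up to step $m$ is then $o(\Sigma_m)+O(1)$. The first part of the next proof shows that only finitely many steps are left out.

**Lemma 5.1.** *Almost surely the algorithm never breaks down, and*

$$\gamma_m=m^{1/2+o(1)},\qquad\Sigma_m\sim\frac n{n-3}\log m.$$

*Proof.* For $B=I$, (4) becomes

$$\gamma_mv_{m+1}=\eta g_m^\perp-\gamma_{m-1}v_{m-1},\qquad|\alpha_m-1|\le\eta. \tag{28}$$

Conditionally on the past, $g_m^\perp$ has a fixed rotation-invariant density in the orthogonal complement of $v_m$, and this space contains $v_{m-1}$. Thus $\gamma_m>0$ almost surely. Moreover, $(\gamma_m)$ has the same law as the sequence of norms of a random walk in $\mathbb R^{n-1}$ with independent, identically distributed, rotation-invariant steps. A random walk of true dimension at least three is transient [3]. Hence $\gamma_m\to\infty$.

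By (28),

$$\gamma_m^2/\gamma_{m-1}^2=1-2a_m^{1/2}\langle v_{m-1},g_m\rangle+a_m\big(1-\langle v_m,g_m\rangle^2\big).$$

When $\gamma_{m-1}\ge20$, the logarithm of this ratio is $O(a_m^{1/2})$. Its conditional mean is $ca_m+O(a_m^{3/2})$, where $c=1-1/n-2/n=(n-3)/n$. The strong law gives

$$\log\gamma_m^2=(c+o(1))\Sigma_m+O(1).$$

Therefore $\Sigma_m\to\infty$, and

$$\Sigma_{m+1}-\Sigma_m=a_{m+1}=e^{-(c+o(1))\Sigma_m}.$$

The increments of $e^{c'\Sigma_m}$ consequently tend to infinity if $c'>c$, and to zero if $0<c'<c$. It follows that $c\Sigma_m\sim\log m$, which gives both assertions. ∎

We can now prove our second main result.

**Theorem 5.2.** *Let $A$ be any real nonsingular matrix of order $n\ge4$, let $M=A$, and let $0<\eta<1$. If the $g_i$ are independent and uniform on the unit sphere, then for every fixed unit vector $r_0$, Algorithm 2.1 satisfies almost surely*

$$\max_{m\le j\le2m}\|r_j\|=m^{-\nu+o(1)},\qquad\nu=\frac{n-2}{4(n-3)}.$$

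*Proof.* Step 1. Put $\omega_m=q_{m-1}^2+q_m^2$, which is positive by (5), and $\theta_m=q_{m-1}^2/\omega_{m-1}\in[0,1]$. By (9) and (12),

$$\|u_m\|^2=\gamma_m^2\omega_m,\qquad E_m=\|u_m\|^2\big(1+O(1/\gamma_m)\big).$$

Suppose that $\gamma_{m-1}\ge20$, and divide (11) by $E_{m-1}$. The first term on the right is centered, has size $O(a_m^{1/2})$, and has conditional variance $(4/n)a_m\theta_m+O(a_m^{3/2})$. The second term is $a_m\theta_m+O(a_m^{3/2})$. Their sum has modulus less than $1/2$. Hence $\log(E_m/E_{m-1})$ is $O(a_m^{1/2})$, with conditional mean

$$(1-2/n)\,a_m\theta_m+O(a_m^{3/2}). \tag{29}$$

By (28), $|\gamma_{m+1}-\gamma_m|\le\eta$. For $\gamma_m\ge20$, (5) and (28) then give

$$q_{m+1}=-q_{m-1}+O(\sqrt{\omega_m}/\gamma_m),\qquad v_{m+2}=-v_m+O(1/\gamma_m), \tag{30}$$

with absolute constants. It follows that $\omega_{m+1}/\omega_m\to1$ and $\theta_m+\theta_{m+1}\to1$. Since also $a_{m+1}/a_m\to1$, summing in consecutive pairs gives $\sum_{i=2}^ma_i\theta_i\sim\Sigma_m/2$. From (29), the strong law, and Lemma 5.1 we obtain

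$$\log E_m\sim\frac{n-2}{2n}\,\Sigma_m\sim2\nu\log m.$$

As $K_m\le\sum_{j=1}^m\omega_j\le2K_m$, this yields

$$\|u_m\|=m^{\nu+o(1)},\qquad\omega_m=m^{2\nu-1+o(1)},\qquad K_m=m^{2\nu+o(1)}. \tag{31}$$

Step 2. Fix $\delta>0$. The numbers $q_{i-1}$ and $K_{i-1}$ are determined before $g_i$ is drawn, and

$$\sum_{j\ge0}q_j^2K_j^{-1-2\delta}\le1+\frac1{2\delta}.$$

The martingale $\sum_iq_{i-1}K_{i-1}^{-1/2-\delta}g_i$ is therefore bounded in $L^2$ and converges almost surely. By Kronecker's lemma, the sum in (13) is $o(K_m^{1/2+\delta})$. Since $\delta$ is arbitrary, (13) and (31) give $\|r_m\|\le m^{-\nu+o(1)}$.

Step 3. By (6), the vector

$$s_m=K_mr_m-K_{m-2}r_{m-2}=q_{m-1}v_m+q_mv_{m+1}$$

has norm $\sqrt{\omega_m}$. By (30), for large $m$,

$$\|s_{m+1}-s_m\|=\|q_{m+1}v_{m+2}-q_{m-1}v_m\|\le C\|s_m\|/\gamma_m.$$

Let $k=\lfloor c\gamma_m\rfloor$, where $c>0$ is a sufficiently small absolute constant. For $m\le j\le m+2k$ we have $\gamma_j\ge\gamma_m/2$, and hence

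$$\|s_j-s_m\|\le\big((1+2C/\gamma_m)^{2k}-1\big)\|s_m\|\le\|s_m\|/2.$$

Therefore

$$\|K_{m+2k}r_{m+2k}-K_mr_m\|=\Big\|\sum_{j=1}^ks_{m+2j}\Big\|\ge\frac k2\sqrt{\omega_m}=m^{\nu+o(1)}.$$

By Lemma 5.1, $2k\le m$ for large $m$. By (31), one of $\|r_m\|$ and $\|r_{m+2k}\|$ is then at least $m^{-\nu+o(1)}$. Together with Step 2, this proves the theorem. ∎

The exponent $\nu$ equals $1/2$ for $n=4$ and decreases to the value $1/4$ of Theorem 4.2 as $n\to\infty$. By comparison, iterative refinement with inner solves of the same accuracy has residual norm exactly $\eta^m$.

## 6. Conclusions

We have determined the convergence rate of FQMR in the symmetric case, at a fixed inner tolerance, in two settings. For $\sigma$-orthogonal errors, which describe random errors in the limit of large dimension, the residual norm is of order $m^{-1/4}$. For random errors with $M=A$ in a fixed dimension $n\ge4$, its envelope decays with the exponent $(n-2)/(4(n-3))$. The bounds of [18] therefore cannot be improved to geometric bounds like those now known for FGMRES.

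In the first setting the loss occurs in the search space itself. Storing all the vectors and minimizing the true residual does not change the rate, and for $M=A$ it gains asymptotically only a factor $\sqrt2$. At a fixed tolerance, a remedy for these errors has to change the vectors given to the inner solver, for example by restarting.

For small tolerances the slow phase is reached only at very high accuracy. With $M=A$ and $\eta=0.1$, the coefficient of $m^{-1/4}$ in the formula (27) for $d_m$ is about $1.6\times10^{-12}$. Our results are thus consistent with the short successful runs reported in [18], and they do not account for the earlier stagnation seen in some experiments there. We have not treated rounding errors, nonsymmetric $AM^{-1}$, or the errors produced by a particular inner Krylov method.
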